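\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}_\Gamma}

\begin{document}
\title{Stackelberg exact controllability of nonlocal parabolic equations
with analytic kernels, and its destruction by the follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a leader--follower problem for a linear heat equation with an
integral kernel that is bounded in time and analytic in both space variables
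up to the boundary. Acting alone, the leader can drive such an equation to a
trajectory from any open set. We ask whether this remains true when a follower
reacts optimally. It does if the leader's region meets both the follower's
observation region and the exterior of that region, and if the follower's
target approaches the trajectory fast enough at the final time. This holds for
distributed and boundary followers, in every time, for every positive cost
parameter, and without decay of the kernel. The usual hypothesis that the two
regions intersect is not sufficient. In a ball of dimension $N\ge3$, with
concentric regions for a distributed follower, we construct an arbitrarily
small analytic kernel for which a leader acting inside the observation region
fails in every time and for every cost parameter. The kernel is independent of
time if $N\ge4$. Weaker negative results are obtained for $N=2$.
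\end{abstract}

\noindent\textbf{2020} Mathematics Subject Classification.
35K05; 35R09; 49J20; 93B05; 93B07.

\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\ge1$, is a bounded connected open set with
smooth boundary and outward normal $\nu$. Given $T>0$, we put
$Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We fix nonempty
open sets $\omega,\O,\O_d\subset\Omega$ and $\Gamma\subset\partial\Omega$, and
a nonnegative function $\ind\in\mathcal C^2(\partial\Omega)$ vanishing outside
$\Gamma$. We write $\chi_A$ for the characteristic function of $A$,
$\|\cdot\|_A$ for the norm of $L^2(A)$, and $\langle\cdot,\cdot\rangle$ for the
scalar product of $L^2(\Omega)$. A real kernel $K\in L^\infty(Q\times\Omega)$
defines the operators
\[
(Ky)(t,x)=\int_\Omega K(t,x,\theta)y(t,\theta)\,d\theta,\qquad
(K^*y)(t,x)=\int_\Omega K(t,\theta,x)y(t,\theta)\,d\theta .
\]
We are concerned with the systems
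\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-\Delta y+Ky&=&f\chi_\omega+v\chi_\O&\text{in }Q,\\
y&=&0&\text{on }\Sigma,\\
y(0)&=&y^0&\text{in }\Omega
\end{array}\right.
\end{equation}
and
\begin{equation}\label{eqb}
\left\{\begin{array}{rcll}
q_t-\Delta q+Kq&=&g\chi_\omega&\text{in }Q,\\
q&=&u\ind&\text{on }\Sigma,\\
q(0)&=&q^0&\text{in }\Omega .
\end{array}\right.
\end{equation}
The controls $f$ and $g$ are the leaders, and $v$ and $u$ are the followers.

Stackelberg strategies entered the control of parabolic equations with Lions
\cite{Lions}. For local equations, exact controllability to trajectories was
obtained in \cite{AFS} with distributed followers and in \cite{AFD,HP} with
boundary followers. Djomegne and Kenne \cite{DK} posed the problem for
\eqref{eq} and \eqref{eqb}. Given $\mu>0$ and targets
$y_d,q_d\in L^2((0,T)\times\O_d)$, the costs of the followers are
\begin{align*}
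J(f;v)&=\frac12\|y-y_d\|^2_{(0,T)\times\O_d}+\frac\mu2\|v\|^2_{(0,T)\times\O},\\
\widetilde J(g;u)&=\frac12\|q-q_d\|^2_{(0,T)\times\O_d}
+\frac\mu2\|u\|^2_{(0,T)\times\Gamma}.
\end{align*}
Let $\bar y$ and $\bar q$ be the solutions with zero controls and initial data
$\bar y^0,\bar q^0\in L^2(\Omega)$. The strategy has two levels.
\begin{enumerate}
\item The follower answers $f$ with the minimizer $\hat v$ of $J(f;\cdot)$,
respectively $g$ with the minimizer $\hat u$ of $\widetilde J(g;\cdot)$.
\item Knowing this, the leader tries to achieve $y(T)=\bar y(T)$, respectively
$q(T)=\bar q(T)$.
\end{enumerate}

In the absence of a follower, Fern\'andez-Cara, L\"u and Zuazua \cite{FLZ}
proved null controllability for time-independent analytic kernels whose
coefficients in the Dirichlet eigenbasis decay at a large exponential rate.
Their compactness--uniqueness argument was extended to systems in \cite{LZ}. In
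\cite{ELT,Olive}, analyticity is replaced by the Fattorini--Hautus test, under
a smoothing assumption on the kernel. Separated kernels in dimension one and
constant kernels are treated in \cite{MT} and \cite{HL}. Some hypothesis is
needed, by an example of P.~G\'erard reported in \cite{BH}.

Biccari and Hern\'andez-Santamar\'ia \cite{BH} proposed a Carleman approach for
kernels that decay exponentially as $t\to0$ and $t\to T$. The Stackelberg
theorems of \cite{DK} are stated for kernels of this kind, assuming that
$\omega\cap\O_d\neq\emptyset$ and that $\mu$ is large. This excludes every
nonzero time-independent kernel. Moreover, both papers use a comparison of
weights that is false for large values of the Carleman parameter, as was
pointed out for \cite{BH} in \cite[Section 2.4]{CCEM}. We use no result from
these two papers.

We ask the following question. \emph{If the kernel is analytic, so that the
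leader alone controls the equation, can the reaction of the follower destroy
controllability?} We have not found this question in the literature. The answer
is yes, even when $\omega\subset\O_d$, $\mu$ is arbitrarily large, and the
follower's target is the very trajectory that the leader wants to reach. The
obstruction disappears as soon as the leader also acts on an open set that the
follower does not observe.

\subsection{Main results}

Our assumption on the kernel is
\begin{equation}\label{A}
\begin{gathered}
\text{for some open neighborhood }\U\subset\mathbb C^N\text{ of }
\overline\Omega,\ K\text{ extends to a bounded}\\
\text{measurable function on }(0,T)\times\U\times\U
\text{ that is holomorphic in }(x,\theta).
\end{gathered}
\end{equation}
Examples are polynomial kernels and $k(t)e^{-|x-\theta|^2}$ with
$k\in L^\infty(0,T)$. Our geometric assumption is
\begin{equation}\label{G}
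\omega\cap\O_d\ne\emptyset\qquad\text{and}\qquad
\omega\setminus\overline{\O_d}\neq\emptyset .
\end{equation}
We begin with the distributed follower.

\begin{theorem}\label{T1}
Assume \eqref{A} and \eqref{G}, and let $T>0$ and $\mu>0$ be arbitrary. There
are $A,C>0$ such that the following holds with $\varpi(t)=e^{A/(T-t)}$. If
$y^0,\bar y^0\in L^2(\Omega)$ and
$\varpi(y_d-\bar y)\in L^2((0,T)\times\O_d)$, then there is
$\hat f\in L^2((0,T)\times\omega)$ such that the solution of \eqref{eq}
associated with $\hat f$ and the unique optimal answer $\hat v$ satisfies
$y(T)=\bar y(T)$. Moreover,
\[
\|\hat f\|_{(0,T)\times\omega}\le C\big(\|y^0-\bar y^0\|_\Omega
+\|\varpi(y_d-\bar y)\|_{(0,T)\times\O_d}\big).
\]
\end{theorem}

The same hypotheses cover the boundary follower. We use the notation
$H^{r,s}(I\times D)=L^2(I;H^r(D))\cap H^s(I;L^2(D))$.

\begin{theorem}\label{T2}
Assume \eqref{A} and \eqref{G}, and let $T>0$ and $\mu>0$ be arbitrary. There
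is $A>0$ such that the following holds with $\varpi(t)=e^{A/(T-t)}$. If
$q^0,\bar q^0\in L^2(\Omega)$ and
$\varpi(q_d-\bar q)\in L^2((0,T)\times\O_d)$, then there is
$\hat g\in L^2((0,T)\times\omega)$ such that the solution of \eqref{eqb}
associated with $\hat g$ and the unique optimal answer $\hat u$ satisfies
$q(T)=\bar q(T)$. Extended by zero, $\hat u$ belongs to $H^{1/2,1/4}(\Sigma)$.
\end{theorem}

The next result shows that the second condition in \eqref{G} cannot be removed
from Theorem \ref{T1}. It concerns the configuration
\begin{equation}\label{ball}
\Omega=\{|x|<1\},\quad \O_d=\{|x|<a\},\quad \O=\{b<|x|<1\},\qquad 0<a\le b<1 .
\end{equation}

\begin{theorem}\label{T3}
Assume \eqref{ball} and let $\bar y=0$, $y_d=0$. In each of the cases below,
there are a kernel $K$ satisfying \eqref{A}, with $\|K\|_\infty$ as small as we
wish, and $y^0\in\mathcal C^\infty(\overline\Omega)\cap H^1_0(\Omega)$, both
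independent of $\mu$ and $T$, with the following property. If
$\omega\subset\O_d$, then no $f\in L^2((0,T)\times\omega)$, together with its
optimal answer $\hat v$, gives $y(T)=0$.
\begin{enumerate}
\item[(i)] $N\ge3$, every $\mu>0$ and every $T>0$. If $N\ge4$, then $K$ is
independent of time.
\item[(ii)] $N=2$, every $\mu>0$ and every $T<T_0$, for some $T_0=T_0(a,b)>0$.
\item[(iii)] $N\ge2$, every $T>0$ and every $\mu$ in a dense $G_\delta$ subset
of $(0,\infty)$, with $K$ independent of time.
\end{enumerate}
\end{theorem}

Theorems \ref{T1} and \ref{T3} together give an exact dichotomy.

\begin{corollary}
Let $N\geq3$, assume \eqref{ball}, and take the kernel of Theorem \ref{T3}(i)
and $y_d=0$. Let $\omega\cap\O_d\ne\emptyset$, $\mu>0$ and $T>0$. Then the
Stackelberg strategy can drive every $y^0\in L^2(\Omega)$ to zero if and only
if $\omega\not\subset\O_d$. For $\omega=\{|x|<r\}$, the condition is $r>a$.
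\end{corollary}

\begin{remark}
The proof of Theorem \ref{T1} also applies when $\O=\emptyset$. In that case
$\O_d$ plays no role and can be chosen so that \eqref{G} holds. Hence, under
\eqref{A}, the equation without a follower is null controllable from every
$\omega$. The failure in Theorem \ref{T3} is therefore caused by the follower.
\end{remark}

\begin{remark}
We do not claim that \eqref{G} is necessary in every geometry. In particular,
we do not know whether its second condition is needed when $N=1$, when $K$ is
symmetric, or when the follower acts on the boundary. Semilinear equations are
not considered here.
\end{remark}

The positive results quantify the uniqueness argument of \cite{FLZ} and apply
it twice. The first nonlocal term of the adjoint system is read on
$\omega\setminus\overline{\O_d}$, and only then can the second be read on
$\omega\cap\O_d$. We conclude by the telescoping method of Miller
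\cite{Miller}, which was combined with analytic propagation of smallness in
\cite{AEWZ}. For the negative result we prescribe invisible solutions and then
fit a kernel to them, as in G\'erard's example. Whispering gallery modes (see
\cite{NG}) allow this kernel to be analytic. The large pseudospectrum of Jordan
blocks (see \cite{TE}) allows one kernel to serve all values of $\mu$.

Sections \ref{S2}, \ref{S3} and \ref{S4} contain the proofs of Theorems
\ref{T1}, \ref{T2} and \ref{T3}, respectively.

\section{Exact controllability with a distributed follower}\label{S2}

Put $z=y-\bar y$, $z^0=y^0-\bar y^0$ and $z_d=y_d-\bar y$, so that the goal is
$z(T)=0$. We write
\[
\L=\partial_t-\Delta+K,\qquad \L^*=-\partial_t-\Delta+K^* .
\]
In Sections \ref{S2} and \ref{S3}, $I=(t_1,t_2)$ is a subinterval of $(0,T)$,
$\tau=t_2-t_1$ is its length, and $I'=(t_1+\tau/4,t_2-\tau/4)$. Constants may
depend on the geometry, $K$, $\mu$ and $T$. They never depend on $I$, on the
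solutions, or on the Carleman parameter $s$ before it is fixed.

Let $X(I)$ be the space of functions in $H^{2,1}(I\times\Omega)$ that vanish on
$I\times\partial\Omega$. The problem $\L^*\varphi=F\in L^2(I\times\Omega)$ with
given $\varphi(t_2)\in H^1_0(\Omega)$ has a unique solution in $X(I)$, and
\begin{equation}\label{reg}
\|\varphi\|_{H^{2,1}(I\times\Omega)}+\sup_{t\in I}\|\varphi(t)\|_{H^1}
\le C\big(\|F\|_{I\times\Omega}+\|\varphi(t_2)\|_{H^1}\big).
\end{equation}
This standard estimate also holds for the forward problem, and for $K=0$.

\subsection{Characterization of the optimal control and the adjoint system}

For every $\mu>0$, the functional $J(f;\cdot)$ is continuous, strictly convex
and coercive. Its Euler equation shows that the unique minimizer is
$\hat v=-\mu^{-1}p|_{(0,T)\times\O}$, where
\begin{equation}\label{opt}
\left\{\begin{array}{ll}
\L z=f\chi_\omega-\mu^{-1}p\chi_\O,\qquad \L^*p=(z-z_d)\chi_{\O_d}&\text{in }Q,\\
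z=p=0&\text{on }\Sigma,\\
z(0)=z^0,\qquad p(T)=0&\text{in }\Omega .
\end{array}\right.
\end{equation}
Note that the equation for $p$ contains the transposed kernel. The adjoint
system is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
\L^*\rho=\psi\chi_{\O_d},\qquad \L\psi=-\mu^{-1}\rho\chi_\O&\text{in }Q,\\
\rho=\psi=0&\text{on }\Sigma,\\
\rho(T)=\rho^T,\qquad\psi(0)=0&\text{in }\Omega .
\end{array}\right.
\end{equation}

\begin{lemma}\label{Lap}
For every $\mu>0$ and $\rho^T\in H^1_0(\Omega)$, system \eqref{adj} has a
unique solution. For every $t_2\in(0,T]$ and every ball $B\Subset\Omega$,
\begin{align}
\|\rho\|_{H^{2,1}((0,t_2)\times\Omega)}+\sup_{t\le t_2}\|\rho(t)\|_{H^1}
+\|\psi\|_{(0,t_2)\times\Omega}&\le C\|\rho(t_2)\|_{H^1},\label{ap1}\\
\|\psi_t\|_{(0,t_2)\times B}+\sup_{t\le t_2}\|\psi(t)\|_{H^1(B)}
&\le C_B\|\rho(t_2)\|_{H^1}.\label{ap2}
\end{align}
\end{lemma}

\begin{proof}
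We work on $(0,t_2)$ with a given value of $\rho(t_2)$. Let $\rho_0$ solve
$\L^*\rho_0=0$ with this final value. Let $\psi_v$ solve $\L\psi_v=v\chi_\O$
with zero data, and put $Sv=\psi_v|_{\O_d}$. Then $S^*F=\varphi|_\O$, where
$\L^*\varphi=F\chi_{\O_d}$ and $\varphi(t_2)=0$. Thus the system is equivalent
to
\[
\psi=\psi_v,\qquad(\mu+S^*S)v=-\rho_0|_\O .
\]
Since $S^*S\ge0$, there is a unique solution $v$, and
$\|v\|\le\mu^{-1}\|\rho_0\|$ in $L^2$. The estimates follow from \eqref{reg}.
\end{proof}

Multiplying the equations in \eqref{opt} by $\rho$ and $\psi$, integrating by
parts and subtracting, we find
\begin{equation}\label{dual}
\langle z(T),\rho^T\rangle=\langle z^0,\rho(0)\rangle
+\int_0^T\!\!\int_\omega f\rho\,dx\,dt-\int_0^T\!\!\int_{\O_d}z_d\psi\,dx\,dt .
\end{equation}

\subsection{Carleman and interpolation inequalities}

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, with the
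dependence on the time interval given in \cite[Lemma 1.3]{FG}. The second
parameter of \cite{FG} is fixed, and the first one is written $s\tau$.

\begin{lemma}\label{Lcar}
Let $B\Subset\Omega$ be a ball. There are $s_0\ge\max(1,T)$, $C>0$ and a
positive function $\sigma\in\mathcal C^2(\overline\Omega)$, equal to its
maximum on all of $\partial\Omega$, with the following property. For $s\ge s_0$
put
\[
\beta(t)=\frac{s\tau}{(t-t_1)(t_2-t)},\qquad w(t,x)=e^{-\beta(t)\sigma(x)} .
\]
Then, for both signs and every $\varphi\in X(I)$,
\begin{equation}\label{car}
\|\beta^{3/2}w\varphi\|_{I\times\Omega}+\|\beta^{1/2}w\nabla\varphi\|_{I\times\Omega}
\le C\big(\|w(\varphi_t\pm\Delta\varphi)\|_{I\times\Omega}
+\|\beta^{3/2}w\varphi\|_{I\times B}\big).
\end{equation}
\end{lemma}

The weights satisfy
\begin{equation}\label{wts}
\beta\ge 4s/T\ge1,\qquad|\beta'|\le\beta^2/s,\qquad\beta^{3/2}w\le C,\qquad
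\beta\le6s/\tau\ \text{ on }I'.
\end{equation}
We apply \eqref{car} only to systems without nonlocal terms.

\begin{proposition}\label{Ploc}
Let $B\Subset\Omega$ be a ball, and let $\tilde\rho,\tilde\psi\in X(I)$ satisfy
\[
-\tilde\rho_t-\Delta\tilde\rho=\tilde\psi\chi_{\O_d}+F_1,\qquad
\tilde\psi_t-\Delta\tilde\psi=-\mu^{-1}\tilde\rho\chi_\O+F_2 .
\]
Then
\[
\|\tilde\rho\|_{I'\times\Omega}\le e^{C/\tau}\big(\|\tilde\rho\|_{I\times B}
+\|\tilde\psi\|_{I\times B}+\|F_1\|_{I\times\Omega}+\|F_2\|_{I\times\Omega}\big).
\]
\end{proposition}

\begin{proof}
Add the inequalities \eqref{car} for $\tilde\rho$ and $\tilde\psi$. Since
$\beta\ge4s/T$, the coupling terms are absorbed for some $s$ that depends on
$\mu$ but not on $I$. Fix this $s$ and use \eqref{wts}.
\end{proof}

The nonlocal terms will be estimated by the classical propagation of smallness
for analytic functions.

\begin{lemma}\label{Lsm}
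Let $B\subset\Omega$ be a ball. There are $C>0$ and $\gamma\in(0,1)$ such that
every bounded holomorphic function $F$ on $\U$ satisfies
\[
\|F\|_{L^\infty(\Omega)}\le C\|F\|_{H^{-2}(B)}^\gamma\|F\|_{L^\infty(\U)}^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\xi\in\mathcal C_c^\infty(B)$ equal $1$ on a smaller ball $B'$. We have
$\|\xi F\|_{H^{-2}(\R^N)}\le C\|F\|_{H^{-2}(B)}$, and Cauchy's inequalities
give $\|\xi F\|_{H^{2N+2}(\R^N)}\le C\|F\|_{L^\infty(\U)}$. Interpolation and
the embedding $H^N\subset L^\infty$ give the claim on $B'$.

Now take $r>0$ so small that $B'$ contains a ball of radius $r$ and $\U$
contains the complex balls of radius $4r$ centered in $\Omega$. Apply the
two-constants theorem on the complex lines through $x\in\Omega$ with real
directions. It transfers an estimate of the required form from the real ball
$B(x,r)$ to $B(x,2r)$, with a smaller exponent. As $\Omega$ is bounded and
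connected, finitely many steps cover it.
\end{proof}

The next proposition is the only place where \eqref{A} and \eqref{G} are used.

\begin{proposition}\label{Pint}
Assume \eqref{A} and \eqref{G}. There are $C>0$ and $\gamma\in(0,1)$ such that,
for every $I$ and every solution of \eqref{adj},
\begin{equation}\label{int}
\|\rho(t_1)\|_{H^1}\le e^{C/\tau}\|\rho\|_{I\times\omega}^\gamma
\|\rho(t_2)\|_{H^1}^{1-\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Put $M=\|\rho(t_2)\|_{H^1}$. We call a quantity \emph{small} if it is at most
$C\tau^{-C}\|\rho\|_{I\times\omega}^\gamma M^{1-\gamma}$ for some constants $C$
and $\gamma\in(0,1]$. Since $\|\rho\|_{I\times\omega}\le CM$, a sum of small
quantities is small. If $m$ is small and $0<\alpha\le1$, then
$m^\alpha M^{1-\alpha}$ is small.

Write $\Int F(t)=\int_{t_1}^tF(t')\,dt'$. Let $F\in H^1(I)$ take values in a
Hilbert space. Averaging over an interval of length $h\le\tau/2$ gives
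$\|F\|_{L^\infty}\le2h^{-1}\|\Int F\|_{L^\infty}+h^{1/2}\|F'\|_{L^2}$.
Optimizing in $h$, we get
\begin{equation}\label{time}
\|F\|_{L^\infty}\le C\tau^{-1}\|\Int F\|_{L^\infty}
+C\|\Int F\|_{L^\infty}^{1/3}\|F'\|_{L^2}^{2/3}.
\end{equation}
By \eqref{G}, we can choose balls $B_0\subset\omega\setminus\overline{\O_d}$
and $B\Subset B_1\Subset\omega\cap\O_d$.

\medskip\noindent\textbf{Step 1. The first nonlocal term.}
The function $\Int\rho$ is small in $L^\infty(I;L^2(\omega))$. By \eqref{time}
and \eqref{ap1}, so is $\rho$. Integrating the first equation in time gives
\begin{equation}\label{first}
\Int(K^*\rho)-\chi_{\O_d}\Int\psi=\rho-\rho(t_1)+\Delta\Int\rho .
\end{equation}
The right-hand side is small in $L^\infty(I;H^{-2}(B_j))$ for $j=0,1$. On
$B_0$, the term containing $\psi$ vanishes. By \eqref{A} and \eqref{ap1},
$\Int(K^*\rho)(t)$ is holomorphic in $\U$ and bounded there by $CM$. Lemma
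\ref{Lsm} shows that $\Int(K^*\rho)$ is small in $L^\infty(I\times\Omega)$.

\medskip\noindent\textbf{Step 2. The second nonlocal term.}
Now \eqref{first} shows that $\Int\psi$ is small in
$L^\infty(I;H^{-2}(B_1))$. By \eqref{ap2}, it is bounded by $CM$ in
$L^\infty(I;H^1(B_1))$. A cutoff and interpolation show that it is small in
$L^\infty(I;L^2(B))$. By \eqref{time} and \eqref{ap2}, so is $\psi$. The second
equation gives
\begin{equation}\label{second}
\Int(K\psi)=\psi(t_1)-\psi+\Delta\Int\psi-\mu^{-1}\chi_\O\Int\rho ,
\end{equation}
and the right-hand side is small in $L^\infty(I;H^{-2}(B))$. As in Step 1, we
conclude that $\Int(K\psi)$ is small in $L^\infty(I\times\Omega)$.

\medskip\noindent\textbf{Step 3. Reduction to a local system.}
Define $\rho_1,\psi_1\in X(I)$ by
\[
-\partial_t\rho_1-\Delta\rho_1=-K^*\rho,\quad\rho_1(t_2)=0,\qquad
\partial_t\psi_1-\Delta\psi_1=-K\psi,\quad\psi_1(t_1)=0 .
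\]
The function $\Int\psi_1$ solves the heat equation with source $-\Int(K\psi)$
and zero data. By \eqref{reg}, its time derivative $\psi_1$ is small in
$L^2(I\times\Omega)$. The same argument applied to $\int_t^{t_2}\rho_1$ shows
that $\rho_1$ is small in $L^2(I\times\Omega)$.

Apply Proposition \ref{Ploc} to $\tilde\rho=\rho-\rho_1$ and
$\tilde\psi=\psi-\psi_1$, with $F_1=\psi_1\chi_{\O_d}$ and
$F_2=-\mu^{-1}\rho_1\chi_\O$. All four terms in its right-hand side are small.
Hence $\|\rho\|_{I'\times\Omega}$ is at most $e^{C/\tau}$ times a small
quantity. Finally, use \eqref{ap1} with each $t\in I'$ as final time, and
interpolate $H^1$ between $L^2$ and $H^2$. This gives
\[
\tau\|\rho(t_1)\|_{H^1}^2\le C\int_{I'}\|\rho(t)\|_{H^1}^2\,dt
\le CM\|\rho\|_{I'\times\Omega},
\]
and \eqref{int} follows.
\end{proof}

\subsection{Observability and proof of Theorem \ref{T1}}\label{Sobs}

\begin{proposition}\label{Pobs}
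Assume \eqref{A} and \eqref{G}. There are $A,C>0$ such that, with
$\varpi(t)=e^{A/(T-t)}$, every solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\|\rho(0)\|_\Omega^2+\|\varpi^{-1}\psi\|_Q^2\le C\|\rho\|^2_{(0,T)\times\omega}.
\end{equation}
\end{proposition}

\begin{proof}
Put $n(t)=\|\rho(t)\|^2_{H^1}$. By \eqref{int} and Young's inequality, there is
$D>0$ such that
$n(t_1)\le e^{-1/\tau}n(t_2)+e^{D/\tau}\|\rho\|^2_{I\times\omega}$ for every
$I$. Given $t\in[0,T)$, set
\[
\tau_k=\frac{T-t}{D+1}\Big(\frac D{D+1}\Big)^k,\qquad
T_0=t,\qquad T_{k+1}=T_k+\tau_k .
\]
Then $T_k\to T$ and $(D+1)/\tau_k=D/\tau_{k+1}$. Therefore
\[
e^{-D/\tau_k}n(T_k)-e^{-D/\tau_{k+1}}n(T_{k+1})
\le\|\rho\|^2_{(T_k,T_{k+1})\times\omega}.
\]
Since $n$ is bounded, summation gives
$n(t)\le\varpi(t)\|\rho\|^2_{(0,T)\times\omega}$ with $A=D(D+1)$. This
estimates $\rho(0)$. By Fubini's theorem and \eqref{ap1},
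\[
\|\varpi^{-1}\psi\|_Q^2=\int_0^T\frac{2A\,\|\psi\|^2_{(0,t)\times\Omega}}
{(T-t)^2\varpi(t)^2}\,dt
\le C\|\rho\|^2_{(0,T)\times\omega}\int_0^T\frac{dt}{(T-t)^2\varpi(t)},
\]
and the last integral is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{obs}, the linear form
\[
\rho|_{(0,T)\times\omega}\longmapsto
\int_0^T\!\!\int_{\O_d}z_d\psi\,dx\,dt-\langle z^0,\rho(0)\rangle
\]
is well defined on a subspace of $L^2((0,T)\times\omega)$. Its norm is at most
$C(\|z^0\|_\Omega+\|\varpi z_d\|_{(0,T)\times\O_d})$. It is therefore
represented by some $\hat f$ with the same bound. For this control,
\eqref{dual} gives $\langle z(T),\rho^T\rangle=0$ for all
$\rho^T\in H^1_0(\Omega)$.
\end{proof}

\section{Exact controllability with a boundary follower}\label{S3}

Now put $z=q-\bar q$, $z^0=q^0-\bar q^0$ and $z_d=q_d-\bar q$. Solutions with a
boundary value $k\in L^2(\Sigma)$ are defined by transposition \cite{LM}. Thus
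the solution of $\L z=F$, $z|_\Sigma=k$, $z(0)=z^0$ is the function
$z\in L^2(Q)\cap\mathcal C([0,T];H^{-1}(\Omega))$ such that
\begin{equation}\label{transp}
\langle z(T),\varphi(T)\rangle+\int_Qz\,\L^*\varphi
=\langle z^0,\varphi(0)\rangle+\int_QF\varphi-\int_\Sigma k\,\partial_\nu\varphi
\qquad\text{for all }\varphi\in X(0,T).
\end{equation}
The unique minimizer of $\widetilde J(g;\cdot)$ is
$\hat u=\mu^{-1}\ind\partial_\nu p$, where $p\in X(0,T)$ solves
$\L^*p=(z-z_d)\chi_{\O_d}$ with $p(T)=0$. The trace theorem for $H^{2,1}(Q)$
\cite{LM} gives $\hat u\in H^{1/2,1/4}(\Sigma)$. The adjoint system is
\begin{equation}\label{adjb}
\left\{\begin{array}{ll}
\L^*\rho=\psi\chi_{\O_d},\qquad\L\psi=0&\text{in }Q,\\
\rho=0,\qquad\psi=\mu^{-1}\ind^2\partial_\nu\rho&\text{on }\Sigma,\\
\rho(T)=\rho^T,\qquad\psi(0)=0&\text{in }\Omega .
\end{array}\right.
\end{equation}

Lemma \ref{Lap} remains true for \eqref{adjb}. Indeed, let $\psi_u$ have
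boundary value $u\ind$ and zero source and initial value, and put
$Su=\psi_u|_{\O_d}$. With the notation of that proof,
$S^*F=-\ind\partial_\nu\varphi$, and the system reduces to
$(\mu+S^*S)u=\ind\partial_\nu\rho_0$. This gives existence, uniqueness and
\eqref{ap1}. Estimate \eqref{ap2} follows from interior regularity for
$\psi_t-\Delta\psi=-K\psi$, after extending $\psi$ by zero to $t<0$. Testing
$z$ with $\rho$ and $\psi$ with $p$ in \eqref{transp}, we also recover
\eqref{dual}, with $g$ in place of $f$.

It remains to replace Proposition \ref{Ploc} without restricting $\mu$. We use
the trace inequality
\begin{equation}\label{trace}
\|\partial_\nu\varphi\|^2_{\partial\Omega}\le
C\|\nabla\varphi\|_\Omega\|\varphi\|_{H^2(\Omega)},
\end{equation}
and the usual duality method for Carleman estimates with weak data (see
\cite{FG}).

\begin{lemma}\label{Lb}
With the notation of Lemma \ref{Lcar}, the following holds for all $s$ above a
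threshold independent of $I$.
\begin{enumerate}
\item[(a)] For $\varphi\in X(I)$, put
$\mathcal R(\varphi)=\|w(\varphi_t+\Delta\varphi)\|_{I\times\Omega}
+\|\beta^{3/2}w\varphi\|_{I\times B}$. Then
\[
\|w\partial_\nu\varphi\|_{I\times\partial\Omega}\le Cs^{-1/4}\mathcal R(\varphi).
\]
\item[(b)] Let $\tilde\psi\in L^2(I\times\Omega)$ and
$k\in L^2(I\times\partial\Omega)$ satisfy
\begin{equation}\label{weak}
\int_{I\times\Omega}\tilde\psi(\varphi_t+\Delta\varphi)
=\int_{I\times\partial\Omega}k\,\partial_\nu\varphi
\end{equation}
for all $\varphi\in X(I)$ with $\varphi(t_1)=\varphi(t_2)=0$. Then
\[
\|w\tilde\psi\|_{I\times\Omega}\le C\big(\|w\tilde\psi\|_{I\times B}
+\|wk\|_{I\times\partial\Omega}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Norms without a subscript are taken in $L^2(I\times\Omega)$.

(a) Let $w_*(t)=e^{-\beta(t)\max\sigma}$. Then $w_*\le w$, with equality on
$\partial\Omega$. By \eqref{wts}, we have $\beta^{-1/2}\le Cs^{-1/2}$ and
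$|(\beta^{-1/2}w_*)'|\le Cs^{-1}\beta^{3/2}w_*$. So \eqref{reg} and \eqref{car}
give
\[
\|\beta^{-1/2}w_*\varphi\|_{L^2(I;H^2)}\le Cs^{-1/2}\mathcal R(\varphi),\qquad
\|\beta^{1/2}w_*\nabla\varphi\|\le C\mathcal R(\varphi).
\]
We conclude by \eqref{trace}.

(b) Put $m=\|w\tilde\psi\|$. Apply \eqref{car} to $\beta^{-3/2}\varphi$ and
absorb the term containing $\beta'$. For $s$ large, this gives
\[
\|w\varphi\|\le C\big(\|\beta^{-3/2}w(\varphi_t-\Delta\varphi)\|
+\|w\varphi\|_{I\times B}\big)\qquad\text{for all }\varphi\in X(I).
\]
By the Hahn--Banach theorem, there are $a_1\in L^2(I\times\Omega)$ and
$a_2\in L^2(I\times B)$, with norms at most $Cm$, such that
\[
\int_{I\times\Omega}w^2\tilde\psi\varphi
=\int_{I\times\Omega}a_1\beta^{-3/2}w(\varphi_t-\Delta\varphi)
+\int_{I\times B}a_2w\varphi\qquad\text{for all }\varphi\in X(I).
\]
Set $\zeta=\beta^{-3/2}wa_1$ and $F=w^2\tilde\psi-wa_2\chi_B$. Test functions
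with $\varphi(t_1)=0$ identify $\zeta$ with the solution in $X(I)$ of
$-\zeta_t-\Delta\zeta=F$, $\zeta(t_2)=0$. General test functions then give
$\zeta(t_1)=0$. Moreover, $\|\beta^{3/2}\zeta/w\|+\|F/w\|\le Cm$.

For $n\ge1$, let $\beta_n=\min(\beta,n)$ and $Z=e^{\beta_n\sigma}\zeta$. Then
$|\beta_n'|\le\beta_n^2$, $\|\beta_n^{3/2}Z\|\le Cm$ and
\[
|Z_t+\Delta Z|\le|F|/w+C\beta_n^2|Z|+C\beta_n|\nabla Z| .
\]
Multiplying $Z_t+\Delta Z$ by $\beta_nZ$ and integrating, we obtain
$\|\beta_n^{1/2}\nabla Z\|\le Cm$. It follows that
$\|(\partial_t+\Delta)(\beta_n^{-1/2}Z)\|\le Cm$, and so
$\|\beta_n^{-1/2}Z\|_{L^2(I;H^2)}\le Cm$ by \eqref{reg}. Using \eqref{trace}
and letting $n\to\infty$, we get
$\|w^{-1}\partial_\nu\zeta\|_{I\times\partial\Omega}\le Cm$. Finally,
\eqref{weak} with $\varphi=\zeta$ yields
\[
m^2=\int_{I\times B}a_2w\tilde\psi-\int_{I\times\partial\Omega}k\,\partial_\nu\zeta
\le Cm\big(\|w\tilde\psi\|_{I\times B}+\|wk\|_{I\times\partial\Omega}\big).\qedhere
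\]
\end{proof}

\begin{proposition}\label{Plocb}
Let $\tilde\rho\in X(I)$ satisfy
$-\tilde\rho_t-\Delta\tilde\rho=\tilde\psi\chi_{\O_d}+F_1$, where $\tilde\psi$
satisfies \eqref{weak} with $k=\mu^{-1}\ind^2\partial_\nu\tilde\rho+F_2$. Then
$\|\tilde\rho\|_{I'\times\Omega}\le e^{C/\tau}\mathcal D$, where
\[
\mathcal D=\|\tilde\rho\|_{I\times B}+\|\tilde\psi\|_{I\times B}
+\|F_1\|_{I\times\Omega}+\|F_2\|_{I\times\partial\Omega}.
\]
\end{proposition}

\begin{proof}
By \eqref{wts} and the two parts of Lemma \ref{Lb},
\[
\mathcal R(\tilde\rho)\le\|w\tilde\psi\|_{I\times\Omega}+C\mathcal D
\le C\mu^{-1}\|w\partial_\nu\tilde\rho\|_{I\times\partial\Omega}+C\mathcal D
\le C\mu^{-1}s^{-1/4}\mathcal R(\tilde\rho)+C\mathcal D .
\]
Fix $s$ so large that the first term is absorbed. The claim follows from
\eqref{car} and \eqref{wts}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We check that \eqref{int} holds for \eqref{adjb}. Steps 1 and 2 of its proof
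are unchanged, except that the last term of \eqref{second} is absent. In Step
3, the functions $\rho_1$ and $\psi_1$ are again small in
$L^2(I\times\Omega)$. The pair $(\rho-\rho_1,\psi-\psi_1)$ satisfies the
hypotheses of Proposition \ref{Plocb} with $F_1=\psi_1\chi_{\O_d}$ and
$F_2=\mu^{-1}\ind^2\partial_\nu\rho_1$. Since $\|\rho_1\|_{L^2(I;H^2)}\le CM$,
inequality \eqref{trace} and interpolation give
\[
\|F_2\|_{I\times\partial\Omega}\le C\|\rho_1\|_{I\times\Omega}^{1/4}M^{3/4},
\]
which is small. Hence \eqref{int} holds. The arguments of Section \ref{Sobs}
use only \eqref{int}, \eqref{ap1} and \eqref{dual}, so they provide $\hat g$.
\end{proof}

\section{Lack of controllability when the leader acts inside the observation
region}\label{S4}

In this section $N\ge2$, \eqref{ball} holds, and $E=\{a<|x|<1\}$.

\subsection{Invisible profiles}

By a \emph{harmonic} of degree $\ell$ we mean a real homogeneous harmonic
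polynomial $Y$ of that degree with $\|Y\|_{\partial\Omega}=1$. A function is
\emph{of type} $Y$ if it is a radial function times $Y$. The Laplacian and
multiplication by radial functions preserve types. If two harmonics are
orthogonal on the sphere, then functions of these two types are orthogonal in
$L^2(\Omega)$.

Let $\ell$ be large. We write $O_*(\eta)$ for a number bounded by
$C\ell^C\eta$, or for a function each of whose derivatives satisfies such a
bound, on $\overline\Omega$ unless another set is specified.

Let $m=\ell+N/2-1$ and let $j_{m,k}$ be the positive zeros of the Bessel
function $J_m$. The first Dirichlet eigenfunction of type $Y$ is
\[
\phi(x)=A_\ell\,Y(x)\prod_{k\ge1}\Big(1-\frac{\Lambda|x|^2}{j_{m,k}^2}\Big),
\qquad-\Delta\phi=\Lambda\phi,\qquad\Lambda=j_{m,1}^2,
\]
where $A_\ell>0$ is chosen so that $\|\phi\|_\Omega=1$. It is classical
\cite[Chapter XV]{Watson} that $\Lambda/\ell^2\to1$ and
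$\sum_kj_{m,k}^{-2}=1/(4m+4)$. Elliptic regularity gives $\phi=O_*(1)$ and
$Y=O_*(1)$. We need two further facts.

First, $\phi$ is entire and bounded by $e^{C\ell}$ on each bounded subset of
$\mathbb C^N$. Indeed, $Y$ satisfies such a bound because it is a polynomial of
degree $\ell$. So does the product, because
$\Lambda\sum_k j_{m,k}^{-2}\le C\ell$. For real $|x|\le1/2$ the product is at
least $e^{-C\ell}$, whence $A_\ell\le e^{C\ell}$.

Second, for each $r<1$ there is $c_r>0$ such that
\begin{equation}\label{wg}
\phi=O_*(e^{-c_r\ell})\quad\text{on }\{|x|\le r\}.
\end{equation}
To see this, write $\phi=h(|x|)Y(x/|x|)$, so that
\[
h''+\frac{N-1}{r}h'=\Big(\frac{\ell(\ell+N-2)}{r^2}-\Lambda\Big)h .
\]
Fix $r_*<1$ and put $\alpha=\frac12\sqrt{1-r_*^2}$. For large $\ell$, the
coefficient on the right is positive on $(0,r_*)$, and $r^{\alpha\ell}$ is a
supersolution there. Thus $0\le h(r)\le h(r_*)(r/r_*)^{\alpha\ell}$ on
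$(0,r_*)$. Interior elliptic estimates give \eqref{wg}.

We now modify $\phi$ so that it can be cut off along the spheres $|x|=a$ and
$|x|=b$. The identities in (d) below are the compatibility conditions that will
allow us to fit a kernel. They do not involve $\mu$.

\begin{lemma}\label{Lprof}
There are $c,C>0$ and a complex neighborhood $\U_0$ of $\overline\Omega$ with
the following property. Let $Y$ be a harmonic of large degree $\ell$, and put
$\varepsilon=e^{-c\ell}$. There are a real number
$\lambda=\Lambda+O_*(\varepsilon^2)$, depending only on $\ell$, and a real
function $W$ of type $Y$ such that, with
\[
V=(\Delta-\lambda)W,\qquad G=(\Delta+\lambda)V,\qquad H=(\Delta-\lambda)G,
\]
the following holds.
\begin{enumerate}
\item[(a)] $W,V,G,H$ are holomorphic in $\U_0$ and bounded there by
$e^{C\ell}$.
\item[(b)] $W$ vanishes to order at least four on $|x|=a$ and on $|x|=b$, and
$W=V=G=0$ on $\partial\Omega$.
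\item[(c)] $W-\phi$, $V+2\Lambda\phi$, $G$ and $H$ are $O_*(\varepsilon)$, and
$\phi=O_*(\varepsilon^2)$ on $\{|x|\le b\}$.
\item[(d)] $\displaystyle\int_\O GW\,dx=0$ and
$\displaystyle\int_EHV\,dx=\|G\|_\Omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. A family of candidates.} Put
\[
P=(|x|^2-a^2)(|x|^2-b^2),\qquad R=\frac{(1-|x|^2)^2}{(1-|x|^2)^2+P^4}.
\]
The function $R$ is analytic on $\R^N$ and $0\le R\le1$. It is bounded away
from $1$ on $\{(1+b)/2\le|x|\le1\}$, and $1-R$ is divisible by $P^4$. By
\eqref{wg}, we can fix $c>0$ such that
\begin{equation}\label{err}
R^\ell\phi=O_*(\varepsilon^2)\ \text{ on }\overline\Omega,\qquad
\phi=O_*(\varepsilon^2)\ \text{ on }\{|x|\le b\}.
\end{equation}
Fix $r_0\in(0,a)$ and $r_1\in(b,1)$. For $j=0,1$, let $Z_j$ be the positive
multiple of
\[
P^4\,(1-|x|^2)^6\,e^{-\ell|x|^2/(2r_j^2)}\,Y(x)
\]
with $\|Z_j\|_\Omega=1$. The function $re^{-r^2/(2r_j^2)}$ has a unique,
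nondegenerate maximum at $r_j$. Hence $Z_j=O_*(1)$, and $Z_j$ and its
derivatives are exponentially small outside any fixed neighborhood of
$\{|x|=r_j\}$. For $\varsigma\in[0,1]$ we set
\[
Z=(1-\varsigma)Z_0+\varsigma Z_1,\qquad
W=(1-R^\ell)\phi+\varepsilon Z=\phi+\varepsilon Z+O_*(\varepsilon^2).
\]
All the estimates below are uniform in $\varsigma$.

\medskip\noindent\textbf{Step 2. Choice of $\lambda$.}
Put $U=(\Delta+\Lambda)Z$. Then
$(\Delta^2-\Lambda^2)W=\varepsilon(\Delta-\Lambda)U+O_*(\varepsilon^2)$.
Integration by parts gives $\langle\phi,(\Delta-\Lambda)U\rangle=0$. By
\eqref{err}, the same integral taken over $\O$ is $O_*(\varepsilon^2)$.
Therefore
\[
\int_\O W(\Delta^2-\Lambda^2)W\,dx=O_*(\varepsilon^2),\qquad
\|W\|_\O^2=1+O_*(\varepsilon).
\]
So we can define $\lambda>0$ by
$\lambda^2=\|W\|_\O^{-2}\int_\O W\Delta^2W\,dx$, and
$\lambda=\Lambda+O_*(\varepsilon^2)$. Since $G=(\Delta^2-\lambda^2)W$, the
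first identity in (d) holds. Moreover,
\begin{equation}\label{exp}
(\Delta+\lambda)W=\varepsilon U+O_*(\varepsilon^2),\qquad
G=\varepsilon(\Delta-\Lambda)U+O_*(\varepsilon^2),
\end{equation}
and (c) follows. Property (a) follows from the formula for $W$ and Cauchy's
inequalities. Property (b) holds because $W$ is divisible by $P^4$ and
$W=\Delta W=\Delta^2W=0$ on $\partial\Omega$.

\medskip\noindent\textbf{Step 3. Choice of $\varsigma$.}
Let $\Phi(\varsigma)=\int_EHV\,dx-\|G\|^2_\Omega$, a continuous function. By
(b), both $G$ and $\chi_EV$ belong to $H^2\cap H^1_0(\Omega)$. Hence
\[
\int_EHV=\int_EG(\Delta-\lambda)V=\int_EG(G-2\lambda V).
\]
Write $V=(\Delta+\lambda)W-2\lambda W$ and use the first identity in (d). This
gives
\[
\Phi=-2\lambda\int_EG(\Delta+\lambda)W+4\lambda^2\int_{E\setminus\O}GW
-\|G\|_{\O_d}^2 .
\]
On $E\setminus\O$ we have $W=\varepsilon Z+O_*(\varepsilon^2)$. So, by
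\eqref{exp},
\[
\frac{\Phi}{\varepsilon^2}=-2\Lambda\int_EU(\Delta-\Lambda)U
+4\Lambda^2\int_{E\setminus\O}Z(\Delta-\Lambda)U
-\|(\Delta-\Lambda)U\|_{\O_d}^2+O_*(\varepsilon).
\]
The function $Z_0$ concentrates in $\O_d$, and $Z_1$ concentrates in $\O$. With
$U_j=(\Delta+\Lambda)Z_j$, which vanishes on $\partial\Omega$, we obtain as
$\ell\to\infty$
\begin{align*}
\varepsilon^{-2}\Phi(0)&=-\|(\Delta-\Lambda)U_0\|_\Omega^2+o(1)
\le-\Lambda^2\|U_0\|_\Omega^2+o(1),\\
\varepsilon^{-2}\Phi(1)&=2\Lambda\|\nabla U_1\|_\Omega^2
+2\Lambda^2\|U_1\|^2_\Omega+o(1).
\end{align*}
Keeping only the angular part of the gradient, we also have
\[
\|U_j\|_\Omega\ge-\langle U_j,Z_j\rangle=\|\nabla Z_j\|^2_\Omega-\Lambda
\ge\ell^2\int_\Omega\frac{Z_j^2}{|x|^2}\,dx-\Lambda
\ge(r_j^{-2}-1-o(1))\,\ell^2 .
\]
Thus $\Phi(0)<0<\Phi(1)$ for large $\ell$, and we choose $\varsigma$ with
$\Phi(\varsigma)=0$. All the integrals above depend on $Y$ only through $\ell$.
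So $\varsigma$ and $\lambda$ can be taken to depend only on $\ell$.
\end{proof}

\subsection{Construction of the kernel}

Let $L$ run through the powers of $2$ above a large threshold $L_0$. Choose
numbers $\mu_L\in(0,L]$ that form a dense subset of $(0,\infty)$. To each $L$
we attach a \emph{block} $Y_1,\dots,Y_n$ of harmonics, orthonormal on the
sphere, in one of two ways.
\begin{itemize}
\item A \emph{thin} block is a basis of the harmonics of degree $L$. Then
$n\ge L^2$ if $N\ge4$.
\item A \emph{thick} block is a union of such bases for all degrees in
$[L,2L)$. Then $n=2L$ if $N=2$, and $n=3L^2$ if $N=3$.
\end{itemize}
In both cases $n\le CL^N$. Let
$\phi_i,\Lambda_i,\lambda_i,W_i,V_i,G_i,H_i$ be the objects associated with
$Y_i$. We omit the index $L$, and we order the block so that
$\lambda_1\le\dots\le\lambda_n\le5L^2$. For $\mu>0$ define
\begin{gather*}
\rho_i=\chi_EV_i,\qquad\psi_i=\mu^{-1}\chi_\O W_i+G_i,\qquad
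\widetilde V_i=\frac{V_i}{\|V_i\|_E^2},\qquad
\widetilde W_i=\frac{W_i}{\|W_i\|_\O^2},\\
D_i=H_i-\|G_i\|_\Omega^2\widetilde V_i,\qquad
\kappa_i=\langle\widetilde W_i,G_i\rangle,\qquad\pi_i(\mu)=\mu^{-1}+\kappa_i .
\end{gather*}
Only $\psi_i$ and $\pi_i(\mu)$ depend on $\mu$. By Lemma \ref{Lprof}(b),
$\rho_i$ and $\psi_i$ belong to $H^2\cap H^1_0(\Omega)$. Since
$\O\cap\O_d=\emptyset$, they satisfy
\begin{equation}\label{prof}
-(\lambda_i+\Delta)\rho_i+G_i=\psi_i\chi_{\O_d},\qquad
(\lambda_i-\Delta)\psi_i+H_i=-\mu^{-1}\rho_i\chi_\O .
\end{equation}
By Lemma \ref{Lprof}(d),
\begin{equation}\label{pair}
\langle\widetilde V_i,\rho_i\rangle=1,\qquad\langle D_i,\rho_i\rangle=0,\qquad
\langle G_i,\psi_i\rangle=\|G_i\|^2_\Omega,\qquad
\langle\widetilde W_i,\psi_i\rangle=\pi_i(\mu).
\end{equation}
Scalar products between different indices or different blocks vanish.

By Lemma \ref{Lprof}(c), $\widetilde V_i$ and $\widetilde W_i$ are $O_*(1)$,
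while $G_i$, $D_i$ and $\kappa_i$ are $O_*(e^{-cL})$. We take $L_0$ so large
that $L|\kappa_i|\le1/2$. Then $0<1/\pi_i(\mu)\le2\mu$ whenever $\mu\le L$.
Define $K=\sum_LK_L$, where, for $t\ge0$,
\begin{equation}\label{ker}
\begin{split}
K_L(t,x,\theta)={}&\sum_{i=1}^n\widetilde V_i(x)G_i(\theta)
+\sum_{i=1}^n\frac{D_i(x)\widetilde W_i(\theta)}{\pi_i(\mu_L)}\\
&+e^{cL/2}\sum_{i=1}^{n-1}e^{-(\lambda_{i+1}-\lambda_i)t}
D_i(x)\widetilde W_{i+1}(\theta).
\end{split}
\end{equation}
The last sum is the nilpotent part of a Jordan block. The kernel depends
neither on $\mu$ nor on $T$. With thin blocks, it does not depend on $t$.

\begin{lemma}\label{Lker}
There is a complex neighborhood $\U$ of $\overline\Omega$ such that
$|K_L|\le e^{-cL/4}$ on $[0,\infty)\times\U\times\U$ for all large $L$. In
particular, $K$ satisfies \eqref{A}, and $\|K\|_\infty\to0$ as $L_0\to\infty$.
\end{lemma}

\begin{proof}
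For each $\gamma\in(0,1)$, there is a complex neighborhood $\U_\gamma$ of
$\overline\Omega$ such that every bounded holomorphic $F$ on $\U_0$ satisfies
\[
\|F\|_{L^\infty(\U_\gamma)}\le\|F\|_{L^\infty(\Omega)}^\gamma
\|F\|_{L^\infty(\U_0)}^{1-\gamma}.
\]
Near a segment in $\mathbb C$ this is the two-constants theorem, because the
harmonic measure of the segment tends to $1$ as one approaches it. Applying
this in each variable gives the inequality near a closed cube. Finally, each
point of $\overline\Omega$ lies in a suitably rotated closed cube contained in
$\overline\Omega$.

The functions $\widetilde V_i,\widetilde W_i,G_i,D_i$ are bounded by $e^{CL}$
on $\U_0$. Applying the inequality to each of them, we get
\[
|K_L|\le CL^C\exp\big(cL/2-\gamma cL+C(1-\gamma)L\big)
\quad\text{on }[0,\infty)\times\U_\gamma\times\U_\gamma,
\]
with $C$ independent of $\gamma$. It suffices to take $\gamma$ close to $1$.
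\end{proof}

\begin{proposition}\label{Pquasi}
Let $\mu>0$ and $T>0$. For all large $L$, there are
$\rho,\psi\in\mathcal C^1([0,T];H^2\cap H^1_0(\Omega))$ such that $\rho=0$ in
$(0,T)\times\O_d$ and
\begin{gather}
\L^*\rho=\psi\chi_{\O_d},\qquad\L\psi=-\mu^{-1}\rho\chi_\O+F_L,\label{q1}\\
\|\rho(0)+2\Lambda_1\phi_1\|_\Omega+\|\psi(0)-\mu^{-1}\phi_1\|_\Omega
\le e^{-cL/5},\label{q2}\\
\sup_{0\le t\le T}\|F_L(t)\|_\Omega\le\eta_L:=
|\mu-\mu_L|\exp\Big(5L^2T-\frac{cL(n-1)}4\Big).\label{q3}
\end{gather}
\end{proposition}

\begin{proof}
Take $L\ge\mu$ and put
\[
\vartheta_i=1-\frac{\pi_i(\mu)}{\pi_i(\mu_L)}
=\frac{\mu-\mu_L}{\mu(1+\kappa_i\mu_L)},\qquad
\alpha_1=1,\qquad
\alpha_{i+1}=\frac{e^{-cL/2}\vartheta_i}{\pi_{i+1}(\mu)}\,\alpha_i\quad(i<n).
\]
We have $|\vartheta_i|\le2|\mu-\mu_L|/\mu$, and so
$|\alpha_{i+1}|\le4Le^{-cL/2}|\alpha_i|$. For large $L$, this gives
\begin{equation}\label{al}
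|\alpha_i|\le e^{-cL(i-1)/4}.
\end{equation}
Define
\[
\rho=\sum_{i=1}^n\alpha_ie^{\lambda_it}\rho_i,\qquad
\psi=\sum_{i=1}^n\alpha_ie^{\lambda_it}\psi_i .
\]
Then $\rho$ vanishes in $\O_d$, and \eqref{q2} follows from \eqref{al} and
Lemma \ref{Lprof}(c). By \eqref{pair} and \eqref{ker}, $K^*\rho_i=G_i$. So
\eqref{prof} gives the first equation in \eqref{q1}. In the same way,
\begin{align*}
K\psi&=\sum_{i=1}^n\alpha_ie^{\lambda_it}\big(H_i-\vartheta_iD_i\big)
+e^{cL/2}\sum_{i=1}^{n-1}\alpha_{i+1}\pi_{i+1}(\mu)e^{\lambda_it}D_i\\
&=\sum_{i=1}^n\alpha_ie^{\lambda_it}H_i-\alpha_n\vartheta_ne^{\lambda_nt}D_n .
\end{align*}
By \eqref{prof}, the second equation holds with
$F_L=-\alpha_n\vartheta_ne^{\lambda_nt}D_n$. Since $\|D_n\|_\Omega\le\mu/2$ for
large $L$, estimate \eqref{q3} follows from \eqref{al}.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $\phi^L$ denote the function $\phi_1$ of the block $L$, and set
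\[
y^0=\sum_Le^{-\sqrt L}\phi^L .
\]
Since $\phi^L=O_*(1)$, this function belongs to
$\mathcal C^\infty(\overline\Omega)\cap H^1_0(\Omega)$. Fix $\mu$, $T$ and
$\omega\subset\O_d$. Suppose that some $f$ gives a solution $(z,p)$ of
\eqref{opt} with $z^0=y^0$, $z_d=0$ and $z(T)=0$. Both $z$ and $p$ belong to
$\mathcal C([0,T];L^2(\Omega))$. From now on constants may depend on them, but
not on $L$.

Test \eqref{opt} with the pair given by Proposition \ref{Pquasi}. The control
$f$ disappears because $\rho=0$ in $\omega$, and there are no terms at $t=T$.
We obtain
\begin{equation}\label{test}
\langle y^0,\rho(0)\rangle=\langle p(0),\psi(0)\rangle
+\int_0^T\langle p,F_L\rangle\,dt .
\end{equation}
Next, $K\phi^L=K_L\phi^L$ by orthogonality, so the equation for $p$ gives
\[
-\frac d{dt}\langle p,\phi^L\rangle+\Lambda_1\langle p,\phi^L\rangle
=\langle z,\chi_{\O_d}\phi^L\rangle-\langle p,K_L\phi^L\rangle .
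\]
By Lemmas \ref{Lprof}(c) and \ref{Lker}, the right-hand side is bounded by
$Ce^{-cL/4}$. As $p(T)=0$, it follows that
$|\langle p(0),\phi^L\rangle|\le Ce^{-cL/4}$. Insert this and \eqref{q2} in
\eqref{test}. For all large $L$, we get
\begin{equation}\label{contra}
e^{-\sqrt L}\le2\Lambda_1\langle y^0,\phi^L\rangle\le C\big(e^{-cL/5}+\eta_L\big).
\end{equation}
This is impossible if $\eta_L\le e^{-L}$ for infinitely many $L$. We verify
that condition in each case, using \eqref{q3} and the bound
$|\mu-\mu_L|\le L$ for $L\ge\mu$.

\begin{enumerate}
\item[(i)] Use thick blocks if $N=3$ and thin blocks if $N\ge4$. Then
$n\ge L^2$, so $\eta_L\le e^{-L}$ for all large $L$, whatever $\mu$ and $T$
are.
\item[(ii)] Use thick blocks. Then $n=2L$, and the same conclusion holds for
every $\mu$ and every $T<T_0:=c/10$.
\item[(iii)] Use thin blocks and let
\[
\mathcal G=\bigcap_{L'}\ \bigcup_{L\ge L'}\{\mu>0:\ |\mu-\mu_L|<e^{-L^3}\}.
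\]
Each union is open and dense in $(0,\infty)$, so $\mathcal G$ is a dense
$G_\delta$ set by Baire's theorem. If $\mu\in\mathcal G$ and $T>0$, then
$\eta_L\le e^{5L^2T-L^3}\le e^{-L}$ for infinitely many $L$.
\end{enumerate}
In each case \eqref{contra} fails, so no such control $f$ exists. Together with
Lemma \ref{Lker}, this proves Theorem \ref{T3}. \qed

\end{document}
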